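# The Sharp Exact Recovery Threshold of Likelihood Adjusted Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood adjusted semidefinite program (LA-SDP) of Zhuang, Chen and Yang clusters a Gaussian mixture with unknown centers and known, unequal covariance matrices. Its existing exact recovery guarantee needs a squared centroid separation at least linear in the dimension, and it excludes both fixed dimension and similar covariances. We determine the sharp threshold of the same program. For a bounded number of clusters of comparable sizes, with dimension and log-determinant ratios $O(n)$, LA-SDP recovers the partition as soon as the smallest Chernoff information between two components exceeds $(1+\varepsilon)\log n$. This is the information-theoretic limit. It needs no bound on condition numbers, and the centers may coincide. For comparable covariances the result extends to $o(\log n)$ clusters. We also identify the correction to the threshold in dimensions up to $n^{1+o(1)}$. The general theorem involves a lower bound on the cost of merging two clusters, and examples show that this condition cannot be dropped.

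## 1 Introduction

Convex relaxations can cluster data without an initialization. The best understood one is the semidefinite programming (SDP) relaxation of $K$-means (Peng and Wei, 2007). For Gaussian mixtures with a common spherical covariance, X. Chen and Yang (2021) proved that it attains the information-theoretic threshold for exact recovery, which Ndaoud (2022) had found for two symmetric components. J. Chen and Yang (2026) refined this to a pairwise threshold and up to $c\log n$ clusters.

When the clusters have different shapes, sharp guarantees are known for iterative methods. Chen and Zhang (2021) obtained the optimal error exponent for an adjusted Lloyd algorithm in bounded dimension. Huang and Gu (2025) treated high dimensions with a covariance-aware spectral method. Both works estimate the covariances. They assume boundedly many clusters, well-conditioned and mutually comparable covariances, and separated centers.

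The convex counterpart is the likelihood adjusted SDP (LA-SDP) of Zhuang, Chen and Yang (2023), which uses one membership matrix for each covariance. Their main theorem gives a sufficient condition for exact recovery with known covariances. As Section 3.3 explains, that condition forces the dimension to satisfy $\log n\lesssim p\lesssim n$ and the squared centroid separation to be at least of order $p$. It leaves open whether LA-SDP is optimal for any heterogeneous mixture.

**Our contributions.** We find the threshold of the unmodified LA-SDP, including its constant. It is expressed by one explicit ratio $\Gamma$ of Chernoff type. The program fails when $\Gamma\le1-\varepsilon$. It succeeds when $\Gamma\ge1+\varepsilon$, provided that merging two clusters is costly enough.

First, the merging condition is automatic in the main regimes. There, for $p$ of smaller order than $\log n$ times the smallest cluster size, LA-SDP has the same threshold as an oracle that knows the centers. One regime allows arbitrarily ill-matched covariances, subject only to a bound on their determinants. Another allows $o(\log n)$ clusters. A third covers dimensions up to $n^{1+o(1)}$, where estimating the centers moves the threshold.

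Second, heterogeneity creates obstructions that a common covariance does not have. We give mixtures with $\Gamma\to\infty$ on which LA-SDP fails because of the shape of an arbitrarily distant third cluster.

The proof rests on a new dual certificate. The earlier certificate makes every positive semidefinite multiplier annihilate every cluster indicator. We ask this only of clusters with a similar covariance, and only in the off-diagonal blocks. For the other clusters, the covariance mismatch supplies curvature. We also add a Gram matrix, taken in pairwise averaged metrics, that turns the entries of the slack matrix into sums of log-likelihood ratios. Their lower tails do not depend on condition numbers.

Section 2 sets up the model and the program. Section 3 states the results and compares them with earlier ones, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Model-based clustering and its likelihood adjusted relaxation

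Let $G_1,\dots,G_K$ be an unknown partition of $[n]$, with $K\ge2$. We observe independent vectors
$$X_i\sim N(\mu_a,\Sigma_a),\qquad i\in G_a,$$
in $\mathbb R^p$. The centers and cluster sizes are unknown, and the matrices $\Sigma_a\succ0$ are known. Let $f_a$ be the density of the $a$-th component, and put
$$n_a=|G_a|,\qquad \underline n=\min_a n_a,\qquad m_{ab}=\frac{2n_an_b}{n_a+n_b},\qquad L=\log n.$$
Write $\langle x,y\rangle_k=x^\top\Sigma_k^{-1}y$, with norm $\|\cdot\|_k$. Determinants are denoted by $|\Sigma|$.

LA-SDP relaxes the likelihood with the centers profiled out. With $(A_k)_{ij}=-\log|\Sigma_k|-\frac12\|X_i-X_j\|_k^2$, it is
$$\max\ \sum_{k=1}^K\langle A_k,Z_k\rangle\quad\text{subject to}\quad \sum_k\operatorname{tr}Z_k=K,\quad \sum_kZ_k\mathbf 1=\mathbf 1,\quad Z_k\succeq0,\quad Z_k\ge0. \tag{1}$$
Let $\mathbf 1_a$ be the indicator vector of $G_a$, and let $Z^*=\sum_a\mathbf 1_a\mathbf 1_a^\top/n_a$. We say that LA-SDP is *exact* if every maximizer has $\sum_kZ_k=Z^*$. We say that it *fails* if no maximizer does.

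All parameters may vary with $n$. Throughout, we consider sequences of models with
$$s:=(n+p)/\underline n=n^{o(1)}. \tag{2}$$

## 3 Sharp threshold of LA-SDP for clustering heterogeneous data

### 3.1 Exact recovery for the oracle LA-SDP

Let $\delta_{ab}=\mu_a-\mu_b$. For $t\in[0,1]$, put $\Sigma_t=t\Sigma_b+(1-t)\Sigma_a$ and
$$I_{ba}(t)=-\log\int f_b^{1-t}f_a^t=\frac{t(1-t)}2\,\delta_{ab}^\top\Sigma_t^{-1}\delta_{ab}+\frac12\log\frac{|\Sigma_t|}{|\Sigma_b|^t|\Sigma_a|^{1-t}}.$$
The smallest Chernoff information and the *threshold ratio* are
$$I_*=\min_{a\ne b}\max_{0\le t\le1}I_{ba}(t),\qquad \Gamma=\min_{a\ne b}\max_{0\le t\le1}\frac{I_{ba}(t)}{\log n+t^2p/m_{ab}}, \tag{3}$$
where the minima run over ordered pairs. The term $t^2p/m_{ab}$ is the price of estimating the centers.

A second quantity measures how badly one component with covariance $\Sigma_k$ fits the union of two clusters. Let $S_{ab}=(\Sigma_a+\Sigma_b)/2$, and let
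$$\mathsf b(\Sigma,\Sigma')=\frac12\log\frac{|(\Sigma+\Sigma')/2|}{\sqrt{|\Sigma||\Sigma'|}}$$
be the Bhattacharyya distance between centered Gaussians. The *merging cost* is
$$\kappa=\min_k\min_{a\ne b}\kappa_{kab},\qquad \kappa_{kab}=\mathsf b(\Sigma_a,\Sigma_b)+\mathsf b(S_{ab},\Sigma_k)+\tfrac18\delta_{ab}^\top(S_{ab}+\Sigma_k)^{-1}\delta_{ab}.$$
We normalize it by setting
$$\Omega=\frac{\underline n\,\kappa}{n+\sqrt{np\log(2+p/n)}+\Lambda},\qquad \Lambda=\max_{a,b}\log\frac{|\Sigma_a|}{|\Sigma_b|}. \tag{4}$$
Finally, let
$$R_{ka}=\Sigma_a^{1/2}\Sigma_k^{-1}\Sigma_a^{1/2},\qquad \eta_{ka}=\|R_{ka}-\mathrm{Id}\|_F,\qquad M=\max_{k,a}\|R_{ka}\|_{\rm op}.$$
A *near tie* is a pair with $0<\eta_{ka}\le n^{-1/3}$. Equal covariances are not a near tie.

**Theorem 1 (Exact recovery above the threshold).** For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If
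$$\Gamma\ge1+\varepsilon\qquad\text{and}\qquad\Omega\ge C,$$
then for all large $n$, LA-SDP is exact with probability at least $1-n^{-c}-e^{-c\omega}-\tau$. Here $\omega=\min\{\kappa,\kappa^2\underline n/p\}$, which tends to infinity under these hypotheses. The term $\tau$ is $0$ if there is no near tie, and is $CK^3(\log\Omega)/\Omega$ otherwise.

**Theorem 2 (Failure below the threshold).** Fix $\varepsilon\in(0,1)$.

(i) If $\Gamma\le1-\varepsilon$, then LA-SDP fails with probability tending to one.

(ii) Suppose $I_*\le(1-\varepsilon)\log n$, and the labels are uniform given the cluster sizes. Then every estimator recovers the partition with probability tending to zero, even if it knows all centers, covariances and sizes.

Part (ii) is the expected Chernoff bound (compare Chen and Zhang, 2021, and Dreveton et al., 2024). We prove it because we need it without assumptions on the covariances.

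**Corollary 3 (Sharp thresholds).** Consider any of the following regimes.

(a) $n/\underline n=O(1)$ and $p+\Lambda=O(n)$. The covariances are otherwise arbitrary.

(b) $M=O(1)$ and $n+p=o(\underline n\log n)$. Either $K=O(1)$ or there is no near tie.

(c) $M=O(1)$, $n/\underline n=O(1)$ and $p\le n^{1+o(1)}$. Either $K=2$ or $\Lambda=o(n\log n+\sqrt{np\log n})$.

With probability tending to one, LA-SDP is exact if $\Gamma\ge1+\varepsilon$ and fails if $\Gamma\le1-\varepsilon$. In (a) and (b) we have $\Gamma=(1+o(1))I_*/\log n$, so LA-SDP attains the information-theoretic threshold $I_*=\log n$.

For example, take two clusters of equal size with covariances $\mathrm{Id}$ and $\sigma^2\mathrm{Id}$.

- For fixed $p$ and $\sigma$, the threshold is $\|\mu_1-\mu_2\|=(1+\sigma)\sqrt{2\log n}$.
- For $\mu_1=\mu_2$ and $\log n\ll p\ll n\log n$, the threshold is $|\sigma^2-1|=4\sqrt{(\log n)/p}$.

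### 3.2 The merging condition cannot be dropped

**Proposition 4 (Failure caused by a distant cluster).** Take three clusters of equal size with $\Sigma_1=\Sigma_2=\mathrm{Id}$, and write $\delta=\mu_1-\mu_2$. Suppose that either

(i) $\Sigma_3=2\,\mathrm{Id}$, $p=\lceil nL^3\rceil$ and $\|\delta\|^2=L^{5/2}$; or

(ii) $\Sigma_3=\mathrm{Id}+\delta\delta^\top$, $p=\lceil n(\log L)^3\rceil$ and $\|\delta\|^2=L^2$.

Then for every choice of $\mu_3$, LA-SDP fails with probability tending to one. If $\mu_3$ is far enough away, then $\Gamma\to\infty$.

For distant $\mu_3$, only the term $\Lambda$ in (4) prevents $\Omega\to\infty$ in case (i), and only the square-root term does so in case (ii). Case (ii) also shows that the dimension range in Corollary 3(a) is optimal up to a power of $\log\log n$.

### 3.3 Connections with earlier guarantees

Let $\Delta^2=\min_{a\ne b}\|\delta_{ab}\|_a^2$ and $m=\min_{a\ne b}m_{ab}$. Besides conditions on the cluster sizes, Theorem 2 of Zhuang et al. (2023) assumes
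$$\Delta^2\ge(E_1+E_2)L,\qquad \min_{k\ne l}D_{(k,l)}\ge C_3(1+L/p+p/n). \tag{5}$$
Here $D_{(k,l)}=\sum_r(\lambda_r-\log(1+\lambda_r))/(p\max_r|\lambda_r|)$, where the $\lambda_r$ are the eigenvalues of $R_{kl}-\mathrm{Id}$, and $D_{(k,l)}=0$ if $\Sigma_k=\Sigma_l$. Their expressions satisfy
$$E_1\ge4M^{5/2}\big(1+\sqrt{1+p/(mL)}\big),\qquad E_2L\gtrsim(M-1)^3p.$$

For a pair attaining $M$, every summand of $D_{(k,l)}$ is at most $M-1=\max_r|\lambda_r|$, so $D_{(k,l)}\le1$. Thus (5) forces $L\lesssim p\lesssim n$. Also $D_{(k,l)}\le\max_r|\lambda_r|$ whenever this maximum is at most $1/2$. Thus (5) excludes near ties, and forces $M-1\gtrsim1$ and $\Delta^2\gtrsim p$. At $p\asymp n$ it asks for $\Delta^2\gtrsim n$. For balanced clusters and bounded $K$ and $M$, Corollary 3 needs at most a constant times $\log n$.

Our hypotheses follow from (5) whenever $n/\underline n\le c\log n$ for a small constant $c$. To see this, use the identity
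$$\max_{0\le t\le 1}\frac{t(1-t)/2}{L+t^2p/m}=\frac1{4L\big(1+\sqrt{1+p/(mL)}\big)}. \tag{6}$$
Since $I_{ba}(t)\ge t(1-t)\Delta^2/(2M)$, condition (5) gives $\Gamma\ge M^{3/2}$. Since $\kappa\ge\Delta^2/(16M)$ and $\Lambda\le p\log M$, it also gives $\Omega\gtrsim\underline nL/n$ and $\omega\gtrsim L$. The failure probability in Theorem 1 is then polynomially small.

For a common covariance, (6) shows that $\Gamma=1$ is the threshold of X. Chen and Yang (2021), in the pairwise form of J. Chen and Yang (2026). We claim nothing new in that case. Compared with Chen and Zhang (2021) and Huang and Gu (2025), we assume that the covariances are known. In return, Corollary 3(a) needs no initialization, conditioning or centroid separation, and it attains the Chernoff limit of the full $p$-dimensional distributions.

## 4 Discussion

Like the theorem they improve, our results concern the oracle program. They do not cover the iterative version that re-estimates the covariances. When $p\gtrsim\underline n\log n$, Corollary 3(c) gives the threshold of LA-SDP, and we do not claim that no other estimator does better. We have also not shown that $\Omega\gtrsim1$ is necessary for every mixture. The obstruction in Proposition 4(i) resembles the bias of relaxed $K$-means under unequal variances (Royer, 2017; Giraud and Verzelen, 2018). It would be interesting to know whether a diagonal correction removes it.

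## A Appendix: proofs of the theorems and propositions

### A.1 Notation and standard tools

Constants $c,C$ depend at most on $\varepsilon$ unless stated otherwise, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. By (2), $K=n^{o(1)}$ and $\sqrt p/\underline n\le n^{-1/2+o(1)}$. So union bounds over cluster indices preserve failure probabilities of the form $n^{-c}$.

Unless stated otherwise, $i\in G_a$ and $j\in G_b$. Bars denote cluster averages. Put
$$e_i=X_i-\mu_a=\Sigma_a^{1/2}z_i,\qquad y_i=X_i-\bar X_a.$$
The $z_i$ are independent standard Gaussian vectors. The residuals $(y_i)$ are independent of the sample means. Let $P=\mathrm{Id}-Z^*$, and let $P_a$ be its block on $G_a$. For an $n\times n$ matrix $T$, the block on $G_a\times G_b$ is $T_{ab}$. Unmarked matrix norms are operator norms.

We use four standard facts, whose constants are absolute (Janson, 1997, Chapter 6; Vershynin, 2018, Chapters 4 and 6).

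**(G1)** If $Y$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb P(|Y-\mathbb EY|>x\operatorname{sd}Y)\le Ce^{-cx}$. Hence $Y=\mathbb EY+O(L^2\operatorname{sd}Y)$ w.o.p., and each $L^q$ norm of $Y-\mathbb EY$ is comparable to $\operatorname{sd}Y$. Also $\mathbb P(Y\le\mathbb EY)\ge c$, and $\mathbb Ee^Y\le2$ if $|\mathbb EY|+\operatorname{sd}Y\le c$.

**(G2)** For standard Gaussian $z$,
$$\mathbb P(|z^\top Az-\operatorname{tr}A|>x)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

**(G3)** If $Z$ is a $p\times r$ standard Gaussian matrix and $x\ge r$, then $\|Z^\top Z-p\,\mathrm{Id}\|\le C(\sqrt{px}+x)$ with probability at least $1-2e^{-x}$.

**(G4)** Let $\varphi_{ij}=\varphi(z_i,z_j)$ for $i\in G_a$, $j\in G_b$, $i\ne j$, and suppose $\mathbb E\varphi_{ij}^4=O(1)$. Then $\sum\varphi_{ij}^2\le n_an_b(\mathbb E\varphi_{ij}^2+1/8)$ with probability $1-O(1/\underline n)$. This is Chebyshev's inequality, since terms with disjoint indices are independent.

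We also use the elementary inequality
$$r-1-\log r\ge\frac{(r-1)^2}{2\max(1,r)},\qquad r>0. \tag{7}$$

**Lemma 5 (Comparison of distances).** Let $\beta_{ab}=I_{ba}(1/2)=\mathsf b(\Sigma_a,\Sigma_b)+\frac18\delta_{ab}^\top S_{ab}^{-1}\delta_{ab}$. For $a\ne b$ and all $k,t$,
$$I_{ba}(t)\le2\beta_{ab},\qquad \kappa\le2\beta_{ab},\qquad \kappa_{kab}\ge\max\Big\{\frac{\beta_{ab}}{1+M},\ \frac14\log\beta_{ab}\Big\}.$$
Moreover, $\big|\log(|\Sigma|/|\Sigma'|)\big|\le C\sqrt p\,(1+\mathsf b(\Sigma,\Sigma'))$.

*Proof.* The first bound holds because $I_{ba}$ is concave and nonnegative. If $\rho_r$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then $\mathsf b(\Sigma,\Sigma')=\frac12\sum_r\log\cosh(\frac12\log\rho_r)$. The determinant bound follows from $\log\cosh x\ge c\min(x^2,|x|)$ and Cauchy–Schwarz.

Since $(1+\rho)/2$ lies between $1$ and $\rho$, we have $\mathsf b(S_{ab},\Sigma_a)\le\mathsf b(\Sigma_b,\Sigma_a)$. Hence $\kappa\le\kappa_{aab}\le2\beta_{ab}$.

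Let $\rho\le M$ be the largest eigenvalue of $S_{ab}^{-1}\Sigma_k$. Then $\kappa_{kab}\ge\beta_{ab}/(1+\rho)+\mathsf b(S_{ab},\Sigma_k)$. The last term is nonnegative and is at least $\frac14\log\frac{1+\rho}4$. Finally, the minimum of $\beta/x+\frac14\log(x/4)$ over $x>0$ is $\frac14+\frac14\log\beta$. ∎

### A.2 Optimality conditions

Let $q_{ka}(x)=\log|\Sigma_k|+\|x-\bar X_a\|_k^2$. Let $\pi(a)$ minimize $k\mapsto\sum_{i\in G_a}q_{ka}(X_i)$, so that $\Sigma_{\pi(a)}$ fits cluster $a$ best. For $\lambda=p+\theta\in\mathbb R$, define
$$\alpha_i=q_{\pi(a)a}(X_i)+\lambda/n_a,\qquad Q_k=-A_k-\tfrac12(\alpha\mathbf 1^\top+\mathbf 1\alpha^\top)+\lambda\,\mathrm{Id}.$$
Apart from the choice of $\pi$, these are the dual variables of X. Chen and Yang (2021) and Zhuang et al. (2023).

**Lemma 6 (Duality).**

(i) Suppose that for some $\lambda$ every $Q_k$ equals $W_k+B_k$, where $W_k\succeq0$, $B_k\ge0$, and $B_k$ is strictly positive outside the diagonal blocks. Then LA-SDP is exact.

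(ii) If LA-SDP does not fail, then for some $\lambda$ every $Q_k$ is the sum of a positive semidefinite and a nonnegative matrix. Moreover, $Q_{\pi(a)}\mathbf 1_a\ge0$ and $(Q_{\pi(a)})_{aa}\succeq0$ for all $a$.

*Proof.* Let $Z^\pi_k=\sum_{a:\pi(a)=k}\mathbf 1_a\mathbf 1_a^\top/n_a$. We have $-\langle A_k,\mathbf 1_a\mathbf 1_a^\top/n_a\rangle=\sum_{i\in G_a}q_{ka}(X_i)$. So every feasible point satisfies
$$\sum_k\langle Q_k,Z_k\rangle=\sum_k\langle A_k,Z^\pi_k-Z_k\rangle.$$
In (i) the left side is nonnegative. Therefore $Z^\pi$ is optimal, and each maximizer has $\langle B_k,Z_k\rangle=0$ for all $k$. Its sum is then block diagonal and fixes every $\mathbf 1_a$. Being positive semidefinite with trace $K$, this sum is $Z^*$.

For (ii), take a maximizer with sum $Z^*$. Then $0\le Z_k\le Z^*$ and $0\preceq Z_k\preceq Z^*$. Hence $Z_k=\sum_ac_{ka}\mathbf 1_a\mathbf 1_a^\top/n_a$, with $c_{ka}\ge0$ and $\sum_kc_{ka}=1$. So $Z^\pi$ is optimal too.

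Slater's condition holds at $Z_k=(u\,\mathrm{Id}+(1-u)\mathbf 1\mathbf 1^\top/n)/K$, with $u=(K-1)/(n-1)$. Thus there are multipliers $\lambda,\alpha'$ whose slack matrices equal $W_k+B_k$, where $W_k\succeq0$ and $B_k\ge0$ are both orthogonal to $Z_k^\pi$. For $k=\pi(a)$ this gives $W_k\mathbf 1_a=0$ and $(B_k)_{aa}=0$. The rows of the $(a,a)$ block of the slack matrix therefore sum to zero. These linear equations have the unique solution $\alpha'_i=\alpha_i$, and the claims follow. ∎

For a given $k$, put
$$\gamma_i^k=q_{ka}(X_i)-q_{aa}(X_i),\qquad \gamma_i=\gamma_i^{\pi(a)},\qquad g_i=\gamma_i^k-\gamma_i.$$
Write $g_a=(g_i)_{i\in G_a}$. Its average $\bar g_a$ is nonnegative by the definition of $\pi$. With $d=\bar X_a-\bar X_b$, expanding the square gives
$$(Q_k)_{ij}=\frac{g_i+g_j}2+\frac{\|d\|_k^2}2+\langle d,y_i-y_j\rangle_k-\langle y_i,y_j\rangle_k-\frac\lambda{m_{ab}}+\lambda 1_{\{i=j\}}. \tag{8}$$
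For $a\ne b$, averaging over $i\in G_a$ gives
$$\frac1{n_a}\sum_{i\in G_a}(Q_k)_{ij}=Y_j^{ka}+\frac{\bar g_a-\gamma_j}2-\frac\theta{m_{ab}},\qquad Y_j^{ka}:=\frac{q_{ka}(X_j)-q_{bb}(X_j)}2-\frac p{m_{ab}}. \tag{9}$$
We call $Y_j^{ka}$ a *margin*.

**Lemma 7 (Selection of covariances).** With probability at least $1-n^{-c}$, the following hold for all $k,a$.

(i) $\eta_{\pi(a)a}\le n^{-1/3}$ and $\max_i|\gamma_i|\le n^{-1/4}$.

(ii) If $\eta_{ka}>n^{-1/3}$, then $\bar g_a\ge\eta_{ka}^2/(4+4\eta_{ka})$.

(iii) $\|P_ag_a\|^2\le Cn_a\|R_{ka}-R_{\pi(a)a}\|_F^2$.

Fix constants $\eta_1,c_1>0$. Suppose that $\theta\ge c_1\Omega(n+\sqrt{np})$ is deterministic and that $\Omega$ exceeds a large enough constant. Then, with probability at least $1-n^{-c}-\tau$,
$$\|P_ag_a\|^2\le\theta\bar g_a/4\qquad\text{whenever }\eta_{ka}\le\eta_1. \tag{10}$$
The constants in this last statement may depend on $\eta_1$ and $c_1$.

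*Proof.* Write $R=R_{ka}$ and $\eta=\eta_{ka}$. Then
$$\gamma_i^k=(z_i-\bar z_a)^\top(R-\mathrm{Id})(z_i-\bar z_a)-\log|R|.$$
Its average $\bar\gamma_a^k$ has mean $\operatorname{tr}R-p-\log|R|-(\operatorname{tr}R-p)/n_a$ and standard deviation at most $\eta\sqrt{2/n_a}$. Let $1\le x\le L^2$ and $\nu=\sqrt p/n_a+x/\sqrt{n_a}$, so that $\nu\le n^{-1/2+o(1)}$. By (7) and (G1), with probability at least $1-CK^2e^{-cx}$,
$$\bar\gamma_a^k\ge\frac{\eta^2}{2+2\eta}-\eta\nu\qquad\text{for all }k,a.$$
If $\eta\ge8\nu$, the right side is at least $\eta^2/(4+4\eta)$. Since $\bar\gamma_a^{\pi(a)}\le\bar\gamma_a^a=0$, we obtain
$$\eta_{\pi(a)a}<8\nu,\qquad\text{and}\qquad \bar g_a\ge\frac{\eta^2}{4+4\eta}\ \text{ if }\eta\ge8\nu. \tag{11}$$
Taking $x=L^2$ proves (ii) and the first half of (i). For $\eta\le n^{-1/3}$, each $\gamma_i^k$ has mean and standard deviation $O(\eta)$. So (G1) gives the second half of (i).

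For (iii), fix $k,l$ and let $V=R_{ka}-R_{la}$. Up to a term that does not depend on $i$,
$$\gamma_i^k-\gamma_i^l=(z_i^\top Vz_i-\operatorname{tr}V)-2(z_i-\bar z_a)^\top V\bar z_a.$$
By Chebyshev's inequality, the squares of the first terms sum to at most $3n_a\|V\|_F^2$ with probability $1-O(1/n_a)$. The squares of the second terms have expected sum at most $4\|V\|_F^2$. Markov's inequality and a union bound over $k,l,a$ give (iii).

We turn to (10). If $8\nu\le\eta\le\eta_1$, then (iii) and (11) give $\|P_ag_a\|^2\le Cn_a\bar g_a$, which suffices. Without near ties, take $x=L^2$. The only remaining case is then $\Sigma_k=\Sigma_a=\Sigma_{\pi(a)}$, where $g_a=0$.

With near ties, take $x=\min(L^2,C\log\Omega)$. Then (11) fails with probability at most $n^{-c}+CK^2/\Omega$. A remaining violation of (10) requires indices $k,l,a$ with $0<\zeta:=\|R_{ka}-R_{la}\|_F\le16\nu$ and
$$|\bar\gamma_a^k-\bar\gamma_a^l|\le Cn_a\zeta^2/\theta.$$
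This difference is an affine combination of independent $\chi^2_{n_a-1}$ variables. It is therefore log-concave, and its standard deviation is at least $\zeta/\sqrt{n_a}$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The event thus has probability at most
$$Cn_a^{3/2}\nu/\theta=C(\sqrt{pn_a}+xn_a)/\theta\le C(\log\Omega)/\Omega.$$
Summing over $k,l,a$ finishes the proof. ∎

### A.3 The margins

Fix $a\ne b$ and $k$ with $\eta_{ka}\le1/2$, and write $R=R_{ka}$. Define
$$w(x)=\Sigma_a^{-1/2}(x-\mu_a),\qquad \ell=\log(f_b/f_a),\qquad \psi=\tfrac12w^\top(R-\mathrm{Id})w-\tfrac12\log|R|,$$
and put $w_j=w(X_j)$. Under $f_a$ the vector $w$ is standard Gaussian, so $\psi$ has mean and standard deviation $O(\eta_{ka})$.

Let $J\subset G_b$ be a deterministic set with $|J|\le n^{1-c}$. For $j\in J$, put
$$\xi_j=z_j^\top\Big(\frac1{n_b}\sum_{l\in G_b\setminus J}z_l\Big)-w_j^\top R\bar z_a.$$
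Then w.o.p., uniformly in $j\in J$,
$$Y_j^{ka}=\ell(X_j)+\psi(X_j)+\xi_j+o(1). \tag{12}$$
Indeed, the remainder is exactly
$$\tfrac12\bar z_a^\top R\bar z_a+\frac1{n_b}\sum_{l\in J}z_j^\top z_l-\tfrac12\|\bar z_b\|^2-\frac p{m_{ab}}.$$
Its mean is $(\operatorname{tr}R-p)/(2n_a)$ and its standard deviation is $O(\sqrt{p|J|}/\underline n)$. Both are polynomially small, so (G1) applies.

**Lemma 8 (Positive margins).** Suppose $\Gamma\ge1+\varepsilon$. There is $\eta_0\in(0,1/2]$, depending only on $\varepsilon$, such that with probability at least $1-n^{-c}$,
$$Y_j^{ka}\ge\varepsilon\kappa/20\qquad\text{whenever }\eta_{ka}\le\eta_0\text{ and }j\notin G_a.$$

*Proof.* Let $j\in G_b$, and let $t$ attain the maximum for $(b,a)$ in the definition of $\Gamma$. Then $I_{ba}(t)\ge t\beta_{ab}$. For $t\le1/2$ this follows from concavity. For $t>1/2$, optimality of $t$ gives $I_{ba}(t)\ge I_{ba}(1/2)$. By Lemma 5, we conclude that $I_{ba}(t)\ge t\kappa/2$.

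Use (12) with $J=\{j\}$, and put $Y'=\ell(X_j)+\psi(X_j)+\xi_j$. Given $X_j$, the variable $\xi_j$ is centered Gaussian with variance at most $\|z_j\|^2/n_b+\|Rw_j\|^2/n_a$. The event $\mathcal A=\{\|z_j\|^2\le p+n_b\}$ holds w.o.p., and
$$\mathbb E[e^{-tY'};\mathcal A]\le e^{t^2p/m_{ab}+1/2}\int f_b^{1-t}f_a^te^{tV},\qquad V=-\psi+\frac{t(\|Rw\|^2-p)}{2n_a}.$$
Under $f_a$, the polynomial $V$ has mean and standard deviation $O(\eta_0)+o(1)$. Let $\rho=\varepsilon/8$. By (G1), we can choose $\eta_0$ so small that $\int f_ae^{V/\rho}\le2$. Hölder's inequality with weights $1-\rho$, $\rho(1-t)$ and $\rho t$ gives
$$\int f_b^{1-t}f_a^te^{tV}=\int(f_b^{1-t}f_a^t)^{1-\rho}\,f_b^{\rho(1-t)}\,(f_ae^{V/\rho})^{\rho t}\le2e^{-(1-\rho)I_{ba}(t)}.$$
Markov's inequality and $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$ now give
$$\mathbb P(Y'\le\varepsilon\kappa/16,\ \mathcal A)\le4e^{t^2p/m_{ab}-(1-\varepsilon/4)I_{ba}(t)}\le4n^{-1-\varepsilon/2}.$$
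Take a union bound over $j,k,a$. Lemma 5 gives $\kappa\ge\frac14\log(L/2)\to\infty$, so the error in (12) is absorbed. ∎

### A.4 Proof of Theorem 1

Choose
$$h=\varepsilon\kappa/80,\qquad\theta=\underline nh,\qquad\lambda=p+\theta.$$
Since $\kappa\to\infty$, we may assume $h\ge1$ and $h+2\le\kappa/4$. By (4),
$$\theta\ge c\,\Omega\,(n+\sqrt{np}+\Lambda),\qquad \omega\ge c\,\Omega\,\frac n{\underline n}\log\Big(2+\frac pn\Big)\ge c\,\Omega\log s. \tag{13}$$
If $\omega$ were bounded along a subsequence, then $s$, and hence $p/\underline n$, would be bounded there. This contradicts $\kappa\to\infty$. So $\omega\to\infty$.

We work on the events of Lemmas 7 and 8. We construct the decomposition in Lemma 6(i) for a given $k$. Every probability bound below allows a union over $k$.

**Step 1: removing a Gram matrix.** Define
$$H_{ij}=e_i^\top S_{ab}^{-1}e_j-p1_{\{i=j\}}=z_i^\top U_{ab}z_j-p1_{\{i=j\}},\qquad U_{ab}=\Sigma_a^{1/2}S_{ab}^{-1}\Sigma_b^{1/2}.$$
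We have $U_{aa}=\mathrm{Id}$. Also $\|U_{ab}\|\le2$, because $\Sigma_a,\Sigma_b\preceq2S_{ab}$. For a unit vector $v$ with blocks $v_a$,
$$v^\top Hv=\sum_{a,b}\|v_a\|\|v_b\|\,\tilde z_a^\top U_{ab}\tilde z_b-p,$$
where the $\tilde z_a$ are independent standard Gaussians. This is a centered quadratic form whose matrix has operator norm at most $2$ and Frobenius norm at most $2\sqrt p$. Applying (G2) on a $1/4$-net of size $9^n$ gives, w.o.p.,
$$\|H\|\le C(n+\sqrt{np}). \tag{14}$$

Set $T=Q_k-\theta P+PHP$. We will find a symmetric $\tilde T$ such that $\tilde T_{ij}\le T_{ij}$ in the diagonal blocks and $\tilde T_{ij}\le T_{ij}-1$ elsewhere. Then $B_k=T-\tilde T$ is as required, and it remains to prove
$$W_k:=\theta P-PHP+\tilde T\succeq0. \tag{15}$$

**Step 2: the entries of $T$.** Put
$$F_{ij}=\log\frac{|\Sigma_k|}{\sqrt{|\Sigma_a||\Sigma_b|}}+\frac{\|X_i-X_j\|_k^2-\|z_i\|^2-\|z_j\|^2}2+e_i^\top S_{ab}^{-1}e_j,$$
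$$\chi_i=\tfrac12\big(\|z_i-\bar z_a\|^2-\|z_i\|^2+p/n_a\big),\qquad E_{ij}=(PHP-H)_{ij}-\chi_i-\chi_j.$$
Substituting in the definition of $Q_k$ gives
$$T_{ij}=F_{ij}+E_{ij}-\frac{\gamma_i+\gamma_j}2-\frac\theta{m_{ab}}1_{\{a\ne b\}}. \tag{16}$$
If $a=b$, then $(PHP-H)_{ij}=-(z_i+z_j)^\top\bar z_a+\|\bar z_a\|^2+p/n_a$, so $E_{ij}=0$. If $a\ne b$, then
$$E_{ij}=-z_i^\top U_{ab}\bar z_b-\bar z_a^\top U_{ab}z_j+\bar z_a^\top U_{ab}\bar z_b-\chi_i-\chi_j.$$
This is a centered quadratic form whose matrix has rank $O(p)$ and operator norm $O(\underline n^{-1/2})$.

**Lemma 9 (Lower tail of the entries).** For $i\ne j$, including the case $a=b$, we have $\mathbb Ee^{-F_{ij}/6}\le e^{-\kappa_{kab}/6}$. Consequently,
$$\mathbb E(\kappa_{kab}/2-F_{ij})_+^q\le Ce^{-\kappa_{kab}/12},\qquad q=2,4.$$

*Proof.* Write $S=S_{ab}$ and $\mathsf b_0=\mathsf b(\Sigma_a,\Sigma_b)$. Then $F_{ij}=2F'+F''$, where
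$$F'=\tfrac12\log\frac{|\Sigma_k|}{|S|}+\tfrac14\|X_i-X_j\|_k^2-\tfrac14(e_i-e_j)^\top S^{-1}(e_i-e_j),$$
$$F''=2\mathsf b_0+\tfrac12(e_i^\top S^{-1}e_i-\|z_i\|^2)+\tfrac12(e_j^\top S^{-1}e_j-\|z_j\|^2).$$
The variable $F'$ is the log-likelihood ratio of $N(\delta_{ab},2S)$ against $N(0,2\Sigma_k)$. It is evaluated at $X_i-X_j$, which has the first law. The Bhattacharyya distance between these two laws is $\kappa_{kab}-\mathsf b_0$, so $\mathbb Ee^{-F'/2}=e^{-(\kappa_{kab}-\mathsf b_0)}$.

The eigenvalues of $S^{-1}\Sigma_a$ and $S^{-1}\Sigma_b$ are $1+x_r$ and $1-x_r$ for some $|x_r|<1$. Moreover, $\mathsf b_0=-\frac14\sum_r\log(1-x_r^2)$. Since $1-x^2/4\ge(1-x^2)^{1/4}$,
$$\mathbb Ee^{-F''/2}=e^{-\mathsf b_0}\prod_r(1-x_r^2/4)^{-1/2}\le e^{-\mathsf b_0/2}.$$
Hölder's inequality gives
$$\mathbb Ee^{-F_{ij}/6}\le(\mathbb Ee^{-F'/2})^{2/3}(\mathbb Ee^{-F''/2})^{1/3}\le e^{-\kappa_{kab}/6}.$$
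The moment bounds follow from $x_+^q\le Ce^{x/6}$. ∎

For $a\ne b$, let $N_{ij}=(1-T_{ij})_+$. By (16), Lemma 7(i) and $h+2\le\kappa/4$,
$$N_{ij}\le(\kappa/2-F_{ij})_++(|E_{ij}|-\kappa/4)_+.$$
For $x\ge\kappa/4$, (G2) gives $\mathbb P(|E_{ij}|>x)\le2e^{-cx\omega/\kappa}$. Also $\kappa/\omega\le s$. Together with Lemma 9, this bounds the second moment of the right side by $Cs^2e^{-c\omega}$.

By (13), fixed powers of $s$ are absorbed into $e^{-c\omega}$ once $\Omega$ is large. Since $K\le s$, Markov's inequality shows that with probability at least $1-e^{-c\omega}$,
$$\|N_{ab}\|_F\le\sqrt{n_an_b}\,e^{-c\omega}\qquad\text{for all }k\text{ and all }a\ne b. \tag{17}$$

**Step 3: three kinds of clusters.** Choose an absolute constant $D\ge12$ such that $Ce^{-D/12}\le1/8$, with $C$ from Lemma 9. Call cluster $a$

- *near* if $\eta_{ka}\le\eta_0$;
- *far* if $\kappa_{kaa}=\mathsf b(\Sigma_a,\Sigma_k)>D$;
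- *intermediate* otherwise.

A near cluster is not far. If $a$ is not far, the eigenvalue formula for $\mathsf b$ shows that $R_{ka}$ has spectrum in $[1/C,C]$ and that $\eta_{ka}\le\eta_1$ for an absolute constant $\eta_1$. We use (10) with this $\eta_1$.

Suppose that neither $a$ nor $b$ is far, where $a=b$ is allowed. By (8),
$$P_aT_{ab}P_b=P_a\,(z_i^\top Vz_j)_{ij}\,P_b,\qquad V=\Sigma_a^{1/2}(S_{ab}^{-1}-\Sigma_k^{-1})\Sigma_b^{1/2}.$$
The norm $\|V\|_F$ is invariant under linear changes of coordinates, and taking $\Sigma_k=\mathrm{Id}$ shows that $\|V\|_F\le C$. Apply (G4) to the entries with $i\ne j$. The entries with $i=j$ are $O(\sqrt p+L^2)=o(\underline n)$ w.o.p. Thus, with probability at least $1-n^{-c}$,
$$\|P_aT_{ab}P_b\|\le C\sqrt{n_an_b}. \tag{18}$$

For the rest of the proof, write a vector as $v=u+\sum_ax_a\mathbf 1_a/\sqrt{n_a}$, with $u=Pv$.

**Step 4: diagonal blocks.** If $a$ is not far, take $\tilde T_{aa}=T_{aa}$. By (8),
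$$T_{aa}=\tfrac12(g_a\mathbf 1^\top+\mathbf 1g_a^\top)+P_aT_{aa}P_a.$$
Using (10) and (18),
$$\begin{aligned}v_a^\top\tilde T_{aa}v_a&\ge n_a\bar g_ax_a^2-\tfrac12\sqrt{n_a\theta\bar g_a}\,|x_a|\|u_a\|-Cn\|u_a\|^2\\&\ge\tfrac12n_a\bar g_ax_a^2-(\theta/8+Cn)\|u_a\|^2.\end{aligned} \tag{19}$$
For intermediate $a$, Lemma 7(ii) gives $\bar g_a\ge\eta_0^2/8$.

If $a$ is far, let $\varrho=(\log|R_{ka}|)_+\le\Lambda$ and $c_a=2+2\varrho/n_a$. Lemma 5 gives $\varrho=o(n_a\kappa_{kaa})$, so $c_a+1\le\kappa_{kaa}/2$. Put $N'_{ij}=(\kappa_{kaa}/2-F_{ij})_+$ for $i\ne j$, and $N'_{ii}=0$. By Lemma 9, (G4) and the choice of $D$, we have $\|N'\|_F\le n_a/2$ with probability at least $1-n^{-c}$.

By (16), $T_{ij}\ge c_a-N'_{ij}$ for $i\ne j$. Also $T_{ii}\ge-\varrho-1$, since $F_{ii}=-\log|R_{ka}|$. We may therefore take
$$\tilde T_{aa}=c_a\mathbf 1\mathbf 1^\top-N'-(c_a+\varrho+1)\mathrm{Id}.$$
Since $n_a/2+c_a+\varrho+1\le n_a+2\varrho$, this gives
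$$v_a^\top\tilde T_{aa}v_a\ge(2n_a+2\varrho)x_a^2-(n_a+2\varrho)(x_a^2+\|u_a\|^2)\ge n_ax_a^2-(n+2\Lambda)\|u_a\|^2. \tag{20}$$

**Step 5: off-diagonal blocks.** Let $a\ne b$ and $T'=T_{ab}-\mathbf 1\mathbf 1^\top$. The negative part of $T'$ is $N_{ab}$. The blocks of $PHP$ have zero row and column sums. So if $a$ is near, then (9) and Lemma 8 show that every column average of $T'$ is at least $4h-h-3/2\ge h$.

We define $\tilde T_{ab}\le T'$ in three cases, and put $\tilde T_{ba}=\tilde T_{ab}^\top$.

*Case 1: neither cluster is near.* Take $\tilde T_{ab}=-N_{ab}$.

*Case 2: $a$ is near and $b$ is not.* For each column $\mathbf t=\mathbf t_+-\mathbf t_-$ of $T'$, let the corresponding column of $\tilde T_{ab}$ be
$$\tilde{\mathbf t}=\frac{\|\mathbf t_-\|_1}{\|\mathbf t_+\|_1}\,\mathbf t_+-\mathbf t_-.$$
Its entries sum to zero. The average $\bar t$ of $\mathbf t$ is positive, so $\tilde{\mathbf t}\le\mathbf t$.

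To bound its norm, note from (8) that column $j$ has the form
$$\mathbf t=\bar t\,\mathbf 1+\tfrac12P_ag_a+\mathbf s,\qquad \mathbf s_i=y_i^\top\big(\Sigma_k^{-1}(d-y_j)+S_{ab}^{-1}y_j\big).$$
The vector in parentheses is independent of $(y_i)_{i\in G_a}$. Conditionally on it, $\mathbf s$ is a multiple of $P_a$ applied to a standard Gaussian vector. Hence $\sqrt{n_a}\|\mathbf s\|_2\le2\|\mathbf s\|_1$ w.o.p.

Lemma 7(iii) gives $\|P_ag_a\|\le C\sqrt{n_a}$, and we know that $\bar t\ge1$. Therefore
$$\|\mathbf t-\mathbf s\|_1\le\sqrt{n_a}\|\mathbf t-\mathbf s\|_2\le Cn_a\bar t\le C\|\mathbf t\|_1.$$
Combining these bounds gives $\sqrt{n_a}\|\mathbf t\|_2\le C\|\mathbf t\|_1\le2C\|\mathbf t_+\|_1$. It follows that
$$\|\tilde{\mathbf t}\|_2\le C\|\mathbf t_-\|_1/\sqrt{n_a}+\|\mathbf t_-\|_2\le C\|\mathbf t_-\|_2.$$
By (17), in Cases 1 and 2,
$$\|\tilde T_{ab}\|\le C\sqrt{n_an_b}\,e^{-c\omega}. \tag{21}$$

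*Case 3: both clusters are near.* Here we use the rank-one multiplier of Iguchi et al. (2017) and X. Chen and Yang (2021). Let $\mathbf r$ and $\mathbf c$ be the vectors of row and column averages of $T'$, and let $\bar t$ be its overall average. All these averages are at least $h$. Take
$$\tilde T_{ab}=T'-\frac{\mathbf r\mathbf c^\top}{\bar t}=P_aT_{ab}P_b-\frac{(P_a\mathbf r)(P_b\mathbf c)^\top}{\bar t}.$$
This matrix is at most $T'$, and it has zero row and column sums.

By (8), $(P_a\mathbf r)_i=\frac12(P_ag_a)_i+\langle d,y_i\rangle_k$. The vector $d$ is independent of the residuals, and $\|R_{ka}\|\le2$. So w.o.p. $\sum_{i\in G_a}\langle d,y_i\rangle_k^2\le Cn_a\|d\|_k^2$, which gives $\|P_a\mathbf r\|^2\le Cn_a(1+\|d\|_k^2)$. In the same way, $\|P_b\mathbf c\|^2\le Cn_b(1+\|d\|_k^2)$.

Averaging (8) gives $\bar t\ge\frac12\|d\|_k^2-\lambda/m_{ab}-1$. Hence $\|d\|_k^2\le6\bar t+2p/\underline n$. With (18) and $\bar t\ge\theta/\underline n$, we obtain
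$$\|\tilde T_{ab}\|\le C\sqrt{n_an_b}\,(1+p/\theta). \tag{22}$$

**Step 6: positive semidefiniteness.** Let $x^2=\sum_{a\text{ not near}}x_a^2$. By construction, the off-diagonal blocks do not act on the coordinate $x_a$ of any near cluster. Also $(\sum_a\sqrt{n_a}\,t_a)^2\le n\sum_at_a^2$ for all real $t_a$. Thus (14) and (19)–(22) give
$$v^\top W_kv\ge\Big(\frac{7\theta}8-C(n+\sqrt{np})-2\Lambda-\frac{Cnp}\theta\Big)\|u\|^2+\Big(\frac{\eta_0^2\,\underline n}{16}-Cne^{-c\omega}\Big)x^2.$$
Since $2\le n/\underline n\le s$, (13) shows that both coefficients are positive once $\Omega$ exceeds a constant depending only on $\varepsilon$. This proves (15), and Lemma 6(i) completes the proof. ∎

### A.5 Proof of Theorem 2

The next lemma is Cramér's tilting argument, modified so that it is uniform over quadratic polynomials.

**Lemma 10 (Uniform large deviation lower bound).** Let $Y$ be a polynomial of degree at most two in a standard Gaussian vector. Suppose that $\phi(t)=-\log\mathbb Ee^{-tY}$ is finite on $[0,1]$ and that $\phi(1)\le0$. Put $\Phi=\max_{[0,1]}\phi$. Then for each $\rho\in(0,1)$,
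$$\mathbb P(Y\le0)\ge c_\rho e^{-(1+\rho)\Phi},$$
where $c_\rho>0$ depends only on $\rho$.

*Proof.* The maximum is attained at some $t\in[0,1)$, where $\phi'(t)\le0$ and $t\phi'(t)=0$. Under the law tilted by $e^{-tY}$, the mean of $Y$ is $\phi'(t)\le0$. The relative entropy of this law with respect to $\mathbb P$ is $\phi(t)-t\phi'(t)=\Phi$.

After an orthogonal change of variables, $Y=a_0+\sum_r(a_rz_r^2-b_rz_r)$ with $b_r\ge0$. The tilted law is then a product of laws $N(m_r,v_r)$, and
$$2\Phi=\sum_r(m_r^2+v_r-1-\log v_r).$$
Choose $V=V(\rho)>1$ such that $\log v\le\frac\rho2(v-1-\log v)$ for $v>V$. Replace each factor having $v_r>V$ by $N(\sqrt{m_r^2+v_r-1},1)$. Call the resulting product law $\mathbb Q$, with parameters $(m'_r,v'_r)$.

The replacement preserves second moments and does not decrease means, so $\mathbb E_{\mathbb Q}Y\le0$. The relative entropy $\mathcal K$ of $\mathbb Q$ is at most $(1+\rho/2)\Phi$. By (7),
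$$\operatorname{Var}_{\mathbb Q}\Big(\log\frac{d\mathbb Q}{d\mathbb P}\Big)=\sum_r\big(\tfrac12(v'_r-1)^2+m_r'^2v'_r\big)\le2V\mathcal K.$$
By (G1) and Chebyshev's inequality, the event $\{Y\le0,\ \log(d\mathbb Q/d\mathbb P)\le\mathcal K+C\sqrt{V\mathcal K}\}$ has $\mathbb Q$-probability at least $c$. Therefore
$$\mathbb P(Y\le0)\ge c\,e^{-\mathcal K-C\sqrt{V\mathcal K}}\ge c_\rho e^{-(1+\rho)\Phi}.\qquad\blacksquare$$

*Proof of part (i).* Let $(b,a)$ attain the minimum defining $\Gamma$, and put $\sigma^2=p/n_a+p/n_b=2p/m_{ab}$. Let $X\sim f_b$ and $\xi'\sim N(0,1)$ be independent. For $Y=\ell(X)+\sigma\xi'$ we have
$$\phi(t)=I_{ba}(t)-t^2p/m_{ab}\le(1-\varepsilon)L.$$
Lemma 10 with $\rho=\varepsilon/4$ gives
$$\mathbb P(\ell(X)+\sigma\xi'\le0)\ge n^{-1+\varepsilon/2}. \tag{23}$$

Fix $k$ with $\eta_{ka}\le n^{-1/3}$, and use (12) with $|J|=\lceil n^{1-\varepsilon/4}\rceil$. Put $x_0=\sigma L\le n^{o(1)}$ and $J_0=\{j\in J:\ell(X_j)\le x_0\}$. For a fixed $J'\subset J$ and an event $\mathcal E$ determined by $(X_j)_{j\in J'}$, a change of measure gives
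$$\mathbb P(J'\subset J_0,\ \mathcal E)\le e^{x_0|J'|}\,\mathbb P_a(\mathcal E), \tag{24}$$
where under $\mathbb P_a$ these vectors are drawn independently from $f_a$.

We apply (24) twice. First, (G1) gives $\mathbb P_a(|\psi|>n^{-1/6})\le Ce^{-cn^{1/6}}$. So w.o.p. $\psi(X_j)=o(1)$ for all $j\in J_0$.

Second, use (G3) with $x=(x_0+2)|J|$, and sum (24) over the $2^{|J|}$ subsets. This shows that w.o.p. the Gram matrix of $(w_j)_{j\in J_0}$ is within $n^{1-\varepsilon/8+o(1)}$ of $p\,\mathrm{Id}$ in operator norm. The same holds for $(Rw_j)_{j\in J_0}$, because $\|R^2-\mathrm{Id}\|\le3n^{-1/3}$. It holds for $(z_j)_{j\in J_0}$ directly by (G3).

Given $(X_j)_{j\in J}$, the vector $(\xi_j)_{j\in J_0}$ is centered Gaussian. On the preceding event, its covariance $\Xi$ satisfies $\|\Xi-\sigma^2\mathrm{Id}\|\le n^{-\varepsilon/9}$. On an enlarged probability space, we can write this vector as $\Xi^{1/2}(\xi'_j)_{j\in J_0}$. Here $(\xi'_j)_{j\in J}$ are independent standard Gaussians, independent of $(X_j)_{j\in J}$. Since $\|\Xi^{1/2}-\sigma\,\mathrm{Id}\|\le n^{-\varepsilon/18}$, (12) gives, w.o.p.,
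$$Y_j^{ka}=\ell(X_j)+\sigma\xi'_j+o(1)\qquad\text{for all }j\in J_0.$$
By (23) and independence, w.o.p. some $j\in J$ has $\ell(X_j)+\sigma\xi'_j\le0$. This $j$ lies in $J_0$, because $\max_j|\xi'_j|\le L$ w.o.p. Hence $\min_{j\in G_b}Y_j^{ka}\le o(1)$ w.o.p. A union bound over $k$ and Lemma 7(i) allow us to take $k=\pi(a)$, for which $g_a=0$.

Suppose that LA-SDP does not fail, and take $\lambda=p+\theta$ from Lemma 6(ii). The inequality $Q_k\mathbf 1_a\ge0$ and (9) give $\theta\le o(m_{ab})=o(n_a)$.

On the other hand, $(Q_k)_{aa}\succeq0$ and (8) give
$$\lambda\ge\big\|(\langle y_i,y_{i'}\rangle_k)_{i,i'\in G_a}\big\|. \tag{25}$$
For each fixed $k$ with $\eta_{ka}\le n^{-1/3}$, the right side has the law of $\|Z^\top\operatorname{diag}(\rho_r)Z\|$. Here $Z$ is a $p\times(n_a-1)$ standard Gaussian matrix, and the $\rho_r$ are the eigenvalues of $R_{ka}$. Testing with the normalized first row of $Z$ gives the lower bound $\rho_1\chi^2_{n_a-1}+\sum_{r\ge2}\rho_r\chi^2_1$, with independent summands. By (G1), this is at least $p+n_a/2$ w.o.p. So $\theta\ge n_a/2$, a contradiction. ∎

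*Proof of part (ii).* Let $a,b$ attain $I_*$, and put $N=\lceil n^{\varepsilon/4}\rceil$. Apply Lemma 10 to $\ell$ under $f_b$ and to $-\ell$ under $f_a$. With probability tending to one, at least $N$ points of $G_b$ satisfy $f_a\ge f_b$, and at least $N$ points of $G_a$ satisfy $f_b\ge f_a$.

Pair these points. Swapping the labels within any set of pairs preserves the cluster sizes and does not decrease the likelihood. The true labeling then has posterior probability at most $2^{-N}$. A partition corresponds to at most $K!$ labelings. So every estimator succeeds with probability at most $o(1)+K!\,2^{-N}=o(1)$. ∎

### A.6 Proof of Corollary 3

Constants here may depend on the bounds that define each regime. By Theorems 1 and 2, it suffices to show that $\Gamma\ge1$ implies $\Omega\to\infty$. This also gives $\tau\to0$, since either $K$ is bounded or there is no near tie. By Lemma 5, $\Gamma\ge1$ gives $\beta_{ab}\ge L/2$ for all $a\ne b$.

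In (a), we have $\kappa\ge\frac14\log(L/2)$, and the denominator in (4) is $O(\underline n)$.

In (b), we have $\kappa\ge cL$ and $\Lambda\le p\log M$. The denominator is $O(n+p)=o(\underline nL)$.

In both regimes $p/m_{ab}=o(L)$, so $\Gamma=(1+o(1))I_*/L$.

In (c), concavity gives $I_{ba}(t)\le tI'_{ba}(0)$, where
$$I'_{ba}(0)=\tfrac12\|\delta_{ab}\|_a^2+\tfrac12(\operatorname{tr}R_{ab}-p-\log|R_{ab}|).$$
Since the spectrum of $R_{ab}$ lies in $[1/M,M]$, this is at most $C\beta_{ab}$. At the optimal $t$ in (3),
$$Ct\beta_{ab}\ge L+t^2p/m_{ab}\ge2t\sqrt{pL/m_{ab}}.$$
By Lemma 5, $\underline n\kappa\ge c(nL+\sqrt{npL})$. This dominates the first two terms of the denominator in (4), because $\log(2+p/n)=o(L)$. It also dominates $\Lambda$ under the stated bound on $\Lambda$. If instead $K=2$, Lemma 5 gives $\Lambda\le C\sqrt p\,\kappa=o(\underline n\kappa)$. ∎

### A.7 Proof of Proposition 4

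If $\mu_3$ is far enough away, the pair $\{1,2\}$ determines $\Gamma$. By (6), $\Gamma\asymp L^{1/2}$ in case (i) and $\Gamma\asymp L$ in case (ii).

Let $n_0=n/3$. The following statements hold with probability tending to one. By Lemma 7(i), $\Sigma_{\pi(a)}=\Sigma_a$ for all $a$. Suppose that LA-SDP does not fail, and take $\lambda$ from Lemma 6(ii). Then $v^\top Q_kv\ge0$ for every $v\ge0$ and every $k$. For $v=\mathbf 1_1+\mathbf 1_2$, formula (8) turns this into
$$\lambda\le n_0\big(\bar g_1+\bar g_2+\tfrac12\|\bar X_1-\bar X_2\|_k^2\big). \tag{26}$$

(i) Take $k=1$. Then $\bar g_1=\bar g_2=0$, and (G1) gives $\|\bar X_1-\bar X_2\|^2=\|\delta\|^2+2p/n_0+o(1)$. So (26) gives $\lambda\le(1+o(1))p$. However, for a fixed $i\in G_3$,
$$0\le(Q_1)_{ii}=\lambda(1-1/n_0)-p\log2-\|z_i-\bar z_3\|^2.$$
This forces $\lambda\ge(1+\log2-o(1))p$, a contradiction.

(ii) Take $k=3$. Since $\Sigma_3\succeq\mathrm{Id}$, both $\bar g_1$ and $\bar g_2$ are at most $\log|\Sigma_3|=\log(1+L^2)$. Since $\|\delta\|_3\le1$, (G1) gives $\|\bar X_1-\bar X_2\|_3^2\le1+2p/n_0+o(1)$. So (26) gives $\lambda\le p+O(n\log L)$.

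By (25) with $a=1$, we also have $\lambda\ge\|Z^\top Z\|$ for a $p\times(n_0-1)$ standard Gaussian matrix $Z$. Since $p/n\to\infty$, the spectral distribution of $(Z^\top Z-p\,\mathrm{Id})/\sqrt{p(n_0-1)}$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). Hence
$$\lambda\ge p+\sqrt{p(n_0-1)}\ge p+cn(\log L)^{3/2},$$
which is again a contradiction. ∎
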